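# Sharp consistency thresholds for regularized Bayesian excess risk with application to hierarchical Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) tends to report too little epistemic uncertainty. The regularized Bayesian excess risk objective (rBER) of Futami et al. counters this by multiplying the predictive variance in the VI objective by a weight $\lambda<1$, and their experiments suggest that prediction does not suffer. We study when this extra uncertainty is free. Let $\beta$ be the true noise variance divided by the one used in the objective. First, we show that $\lambda=\beta$ is the critical weight for consistency over all well-specified models. Next, we treat Gaussian process priors with eigenvalues of order $j^{-a}$ and a hyperprior on the scale. For $\lambda<\beta/a$, rBER is inconsistent at every regression function in the support of the prior. For $\lambda>\beta/a$, under a spectral convergence condition, it attains adaptive rates. For Brownian motion with the correct noise level, the critical weight is exactly $1/2$. Finally, we compute the worst-case fixed-design excess risk exactly for all $\lambda\le4/5$.

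## 1 Introduction

Epistemic uncertainty (EU) is the part of predictive uncertainty that more data would remove. In Bayesian regression it is usually measured by the posterior variance of the prediction. When the posterior is computed by VI, this variance is often too small.

Futami et al. [1] identified the variance with a Bayesian excess risk (BER) and noted that the Gaussian VI objective penalizes it explicitly. Their method, rBER, reduces the weight of this penalty from $1$ to $\lambda$. With $\lambda=0.05$ they obtained better prediction intervals, and the test error was nearly independent of $\lambda$.

There is a good reason to expect this. Under a fixed Gaussian process (GP) prior, the rBER predictor does not depend on $\lambda$ at all. However, the convergence rates in [1] assume an excess risk bound that is not established for rBER itself. Risk bounds for the equivalent Q-aggregation objective [2–5] need a noise parameter well above the true noise level, and they do not say what happens otherwise.

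We ask how far $\lambda$ can be lowered before prediction breaks down. Our contributions are as follows.

- We reduce the question to the growth of a Bayes factor computed with an underestimated noise level (Theorem 1).
- We locate the critical weight for hierarchical GP priors with random inputs (Theorem 2). Below it, the test error does not converge to the Bayes risk, even for an optimized noise parameter. The weight $0.05$ is below it for infinitely wide one-hidden-layer ReLU networks on spheres of every dimension.
- We determine the exact worst-case loss in prediction over all models and priors when $\lambda\le 4/5$ (Theorem 3).

## 2 Background of excess risks and rBER

### 2.1 Excess risks

We observe $Y_i=f^*(X_i)+\sigma\xi_i$ for $i\le N$, where the $X_i\sim\nu$ and $\xi_i\sim N(0,1)$ are all independent. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $|\cdot|$ for the Euclidean norm. Functions are identified with their vectors of values at the training inputs when convenient. We put $\langle g,h\rangle_N=N^{-1}\sum_i g_ih_i$, with norm $\|\cdot\|_N$.

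A model $f_\theta$ has prior $p$, and $d_\theta=f_\theta-f^*$. For a distribution $q$ of $\theta$, let $m_q=\mathbb E_qf_\theta$. For a data-dependent $\hat q$ with mean $\hat m$, the **prediction excess risk**, **Bayesian excess risk** and **excess risk** of [1] are

$$
\mathrm{PER}=\mathbb E\|\hat m-f^*\|^2,\qquad \mathrm{BER}=\mathbb E\,\mathbb E_{\hat q}\|f_\theta-\hat m\|^2,\qquad \mathrm{ER}=\mathrm{PER}+\mathrm{BER}.
$$

The superscript "tr" means that $\|\cdot\|$ is replaced by $\|\cdot\|_N$. Since our models may be unbounded, we also use the truncated test quantity

$$
\overline{\mathrm{ER}}=\mathbb E\,\mathbb E_{\hat q}\int\min\{d_\theta^2,\sigma^2\}\,d\nu .
$$

The usual PAC-Bayesian complexity is

$$
\mathcal C_N=\min_\rho\Big\{\frac{N}{2v^2}\mathbb E_\rho\|d_\theta\|^2+\mathrm{KL}(\rho|p)\Big\}=-\ln\mathbb E_p e^{-N\|d_\theta\|^2/(2v^2)}, \tag{1}
$$

where $v$ is the noise parameter below. We call the model **well specified** if $\mathcal C_N=o(N)$. This holds for a fixed prior that gives positive mass to every $L^2(\nu)$ ball around $f^*$.

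### 2.2 Regularized Bayesian excess risk VI

For $0<\lambda\le1$, the objective of [1] is

$$
\mathrm{rBER}(\lambda)=\frac{\|y-m_q\|_N^2+\lambda\,\mathbb E_q\|f_\theta-m_q\|_N^2}{2v^2}+\frac{\ln2\pi v^2}{2}+\frac{\mathrm{KL}(q|p)}N . \tag{2}
$$

Throughout, $\hat q$ minimizes (2) over all distributions, and

$$\beta=\sigma^2/v^2 .$$

Thus $\lambda=\beta=1$ is exact Bayesian inference. Unless stated otherwise, $v$ is fixed. We say that $v$ is **learned** if it is optimized jointly with $q$ over a compact subinterval of $(0,\infty)$ containing $\sigma$. In that case, we put $v=\sigma$ and $\beta=1$ in all hypotheses.

Up to terms not involving $q$, the objective multiplied by $N$ equals

$$
J(q)=\frac{(1-\lambda)N}{2v^2}\|m_q-f^*\|_N^2+J_0(q),\qquad
J_0(q)=\frac N{v^2}\mathbb E_q\Big[\frac\lambda2\|d_\theta\|_N^2-\sigma\langle\xi,d_\theta\rangle_N\Big]+\mathrm{KL}(q|p). \tag{3}
$$

We measure overfitting by $S_N=\langle\xi,\hat m-f^*\rangle_N$.

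## 3 Analysis of the price of the variance weight

We consider two questions. **(Q1)** For which $\lambda$ is rBER consistent? **(Q2)** When it is not, how large can its error be? Complete proofs are in Appendix A.

### 3.1 Relation between rBER and an underestimated noise level

We first describe the minimizer.

**Lemma 1.** *For fixed $v$, the minimizer is unique and satisfies*

$$
\frac{d\hat q}{dp}\propto e^{-\lambda N\|z-f_\theta\|_N^2/(2v^2)},\qquad z=\hat m+\frac{y-\hat m}\lambda. \tag{4}
$$

*For every $q$ with $J(q)<\infty$,*

$$
J(q)-J(\hat q)=\frac{(1-\lambda)N}{2v^2}\|m_q-\hat m\|_N^2+\mathrm{KL}(q|\hat q). \tag{5}
$$

*If $\lambda<1$, then*

$$
0\le\mathbb ES_N\le\frac{\sigma\,\mathrm{BER}^{\rm tr}}{v^2+(1-\lambda)\mathrm{BER}^{\rm tr}} . \tag{6}
$$

By (4), $\hat q$ is a Bayesian posterior with noise variance $v^2/\lambda$, applied to data whose residuals are amplified by $1/\lambda$. If $\hat m$ is near $f^*$, these residuals have variance near $\sigma^2/\lambda^2$. This is $\beta/\lambda$ times the assumed variance. Accordingly, we put $B=\lambda/v^2$ and define

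$$
\Lambda_N(r)=\ln\mathbb E_p\exp\Big(N\sqrt{rB}\,\langle\xi,d_\theta\rangle_N-\frac{NB}2\|d_\theta\|_N^2\Big). \tag{7}
$$

This is the log Bayes factor of the prior against $f^*$ when the actual noise variance is $r$ times the assumed variance $1/B$.

**Theorem 1.** *Consider any model and prior.*

*(a) For every $r>\beta/\lambda$, there is $C=C(r,\lambda,\sigma,v)$ such that*

$$
\mathrm{ER}^{\rm tr}+\overline{\mathrm{ER}}\le C\,\frac{\mathcal C_N+(\mathbb E\Lambda_N(r))_+}{N}.
$$

*In particular, if $\lambda>\beta$, the left side is at most $C\,\mathcal C_N/N$.*

*(b) Let $\lambda<1$, with $v$ fixed or learned. Suppose that the model is well specified and $\liminf\mathbb E\Lambda_N(\beta/\lambda)/N>0$. Then $\mathrm{PER}^{\rm tr}$ and $\overline{\mathrm{ER}}$ have positive lower limits. For fixed $v$, so does $\mathrm{BER}^{\rm tr}$.*

Part (a) is a standard change-of-measure argument. For part (b), we move a small mass $w$ onto a distribution that overfits. The gain in (3) is linear in $w$, while the cost is quadratic.

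### 3.2 Critical weight for hierarchical Gaussian processes

**Assumption 1.** The model is $f_\theta=\sqrt\tau\sum_j\sqrt{\mu_j}\,\theta_j\phi_j$. Under the prior, the $\theta_j\sim N(0,1)$ and the scale $\tau\sim\pi$ are independent. For positive constants $c,C,b$:

1. The $\mu_j$ are nonincreasing, and $j^a\mu_j$ has a finite positive limit for some $a>1$.
2. The $\phi_j$ are orthonormal in $L^2(\nu)$, and $\sum_{j\le n}\phi_j(x)^2\le Cn$ for all $n$ and $x$.
3. The hyperprior satisfies $\pi([s,2s])\ge cs^{-b}$ for $s\ge1$.
4. The function $f^*$ lies in the closed span of the $\phi_j$.

Condition 2 covers trigonometric bases and spherical harmonics. Condition 3 covers the usual Gamma prior on the precision $1/\tau$. By condition 4, the model is well specified.

Let $K$ be the kernel matrix, $K_{ik}=\sum_j\mu_j\phi_j(X_i)\phi_j(X_k)$. The positive half of the next theorem uses one more condition.

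**Assumption 2.** The expected empirical spectral distribution of $N^{a-1}K$ converges weakly on $[0,\infty]$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) Let $\lambda<1$, with $v$ fixed or learned. If $\lambda<\beta/a$, then*

$$
\liminf_{N\to\infty}\mathrm{PER}>0,
$$

*and all conclusions of Theorem 1(b) hold.*

*(b) If $\lambda>\beta/a$ and Assumption 2 holds, then for large $N$,*

$$
\mathrm{ER}^{\rm tr}+\overline{\mathrm{ER}}\le C\,\frac{\mathcal C_N+\ln N}{N}.
$$

*If $\sum_jj^{2\alpha}\langle f^*,\phi_j\rangle^2<\infty$ for some $0<\alpha\le(a-1)/2$, this bound is $O(N^{-2\alpha/(2\alpha+1)})$.*

The constant $a$ arises as follows. At a scale with $M$ effective parameters, fitting the noise adds about $rM/2$ to $\Lambda_N(r)$. The log-determinant, or Occam factor, subtracts about $aM/2$. When $r=\beta/\lambda$ exceeds $a$, rougher scales are favored until $M$ is proportional to $N$.

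**Remark 1.** If $\lambda<\min\{\beta,1\}$, we can choose $a\in(1,\beta/\lambda)$. Together with Theorem 1(a), this shows that $\beta$ is the critical weight over all well-specified models. With $v=\sigma$ or with learned $v$, *every* $\lambda<1$ fails for some hierarchical GP, even when $f^*=0$.

**Remark 2.** Brownian motion with uniform inputs on $[0,1]$ satisfies both assumptions with $a=2$ (Appendix A.5). An infinitely wide one-hidden-layer ReLU network with uniform inputs on the sphere $S^D$ satisfies Assumption 1 with $a=1+3/D$. Indeed, its eigenvalue at even degree $k$ is asymptotic to a constant times $k^{-D-3}$, and its eigenvalues at odd degrees $k\ge3$ vanish [6].

**Remark 3.** The failure does not require a non-Gaussian $q$. Suppose that $v$ is fixed and $\tau$ is optimized as a hyperparameter, so that $\hat q$ is Gaussian. Then $\liminf\mathrm{PER}^{\rm tr}>0$ whenever $\lambda<(\beta/a)^a$ (Appendix A.5).

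### 3.3 Worst-case prediction excess risk

For (Q2), we take deterministic distinct inputs and use $\|\cdot\|_N$ in (1). Define

$$
\mathcal P(\lambda,\beta)=\sup\ \limsup_{N\to\infty}\ \mathrm{PER}^{\rm tr}/\sigma^2,
$$

where the supremum is over all well-specified sequences of models and priors.

**Theorem 3.** *Let $0<\lambda<1$. If $\beta\le\lambda$, then $\mathcal P(\lambda,\beta)=0$. If $\beta>\lambda$, the equation*

$$
(2-\lambda)\gamma^2+\lambda W(\gamma)+\frac1\beta\ln\Big(1+\frac{\gamma^2}{W(\gamma)}\Big)=2\gamma,\qquad W(\gamma)=\frac{\gamma}{\beta(1-(1-\lambda)\gamma)}, \tag{8}
$$

*has a root $\gamma_*\in(0,1/(1-\lambda))$, and $\mathcal P(\lambda,\beta)\ge\gamma_*^2$. If also $\lambda\le4/5$, the root is unique and*

$$
\mathcal P(\lambda,\beta)=\gamma_*^2 .
$$

The extremal prior puts half of its mass on $f^*$ itself and spreads the rest over a sphere around $f^*$. The predictor then satisfies $\|\hat m-f^*-\gamma_*\sigma\xi\|_N\to0$ in probability. It reproduces a fixed multiple of the noise, although the truth has prior probability $1/2$.

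**Remark 4.** The extra variance can be kept safely. For a fixed GP prior, the covariance of $\hat q$ depends only on $v^2/\lambda$. Hence $(\lambda,v^2)=(1/4,5\sigma^2)$ gives the same covariance as $(0.05,\sigma^2)$. The first pair satisfies $\lambda>\beta$, so Theorem 1(a) covers it in every model.

## 4 Relation to existing work

For fixed $v$, (2) is the Q-aggregation objective [2–5]. Dai, Rigollet and Zhang [3] proved a fixed-design oracle inequality under the condition $\beta\le\min\{\lambda,1-\lambda\}$, in our notation. Random-design and localized bounds [4, 5] also need a sufficiently large $v$. Theorem 3 shows that, for $\lambda\le1/2$ and general priors, the condition of [3] is necessary even for consistency in well-specified models. It also gives the exact error when the condition fails.

Several of our tools come from this literature. Identity (5) is the strong convexity used in [3]. Inequality (6) adapts the Stein argument of Leung and Barron [7], and Theorem 1(a) follows the method of Zhang [8].

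At $\lambda=1$, exponential weights are suboptimal at low temperatures [9] and optimal in expectation at high temperatures [10]. Those results concern aggregation without a correct model. The endpoint $\lambda=0$ is a predictively oriented posterior, whose guarantees in [11] use a learning rate corresponding to $\beta\to0$. For finite ensembles, the data term of (2) is negative correlation learning, where more diversity increases the degrees of freedom [12].

The closest analogue of Theorem 2 is the theory of minimal penalties [13, 14], in which an underweighted complexity penalty selects very large models. Here the KL term keeps its full weight, and $\lambda$ does not affect the predictor at any fixed scale. Adaptation by Bayesian scaling of GP priors was studied in [15]. Our passage from training to test error uses the idea that overfitting with a controlled kernel norm cannot be benign [16, 17].

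To our knowledge, the threshold $\beta/a$ and formula (8) are new.

## 5 Numerical values

The table gives solutions of (8) for $v=\sigma$. These are evaluations of the formula, not simulations.

| $\lambda$ | 0.05 | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|
| Fraction of noise reproduced, $\gamma_*$ | 0.81 | 0.65 | 0.46 | 0.26 |
| Worst-case $\mathrm{PER}^{\rm tr}/\sigma^2$ | 0.65 | 0.42 | 0.21 | 0.066 |

For the ReLU prior of Remark 2 and $v=\sigma$, Theorem 2(a) applies when $\lambda<D/(D+3)$. This bound is $0.25$ for $D=1$ and about $0.73$ for $D=8$. The experiments of [1] use 20 particles of a fixed finite network, so our results do not contradict them.

## 6 Conclusion

Lowering the variance weight of rBER is safe in every well-specified model when $\lambda>\sigma^2/v^2$, and this threshold cannot be improved. For hierarchical GPs it is divided by the eigenvalue exponent. We have not settled the boundary case $\lambda=\beta/a$ or the exact value of $\mathcal P$ for $\lambda>4/5$. We verified Assumption 2 only for Brownian motion, but none of the inconsistency results needs it.

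## Appendix A: Proofs of the results in Section 3

Positive constants $c,C$ may change between lines and do not depend on $N$. We write $\mathrm{KL}=\mathrm{KL}(\hat q|p)$. We repeatedly use the Donsker–Varadhan inequality (DV),

$$\mathbb E_qg\le\mathrm{KL}(q|p)+\ln\mathbb E_pe^g,$$

which is an equality when $dq/dp\propto e^g$. Let $\rho$ attain the minimum in (1). It does not depend on the data, so $\mathbb EJ_0(\rho)\le\mathbb EJ(\rho)\le\mathcal C_N$.

### A.1 Proof of Lemma 1

The function

$$\Psi(\eta)=\ln\mathbb E_p\exp\big(\eta^\top f_\theta-\lambda|f_\theta|^2/(2v^2)\big)$$

is finite, smooth and convex on $\mathbb R^N$. The map $\eta\mapsto v^2\eta+(1-\lambda)\nabla\Psi(\eta)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Let $\eta$ be the preimage of $y$. Let $q_\eta$ be the corresponding tilt of $p$, with mean $m=\nabla\Psi(\eta)$ and covariance $\Sigma=\nabla^2\Psi(\eta)$.

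For $q$ with finite objective,

$$
\mathrm{KL}(q|p)=\mathrm{KL}(q|q_\eta)+\eta^\top m_q-\frac{\lambda}{2v^2}\mathbb E_q|f_\theta|^2-\Psi(\eta).
$$

Substitute this and $y=v^2\eta+(1-\lambda)m$ into (2). The result is

$$J(q)=\text{const}+\frac{1-\lambda}{2v^2}|m_q-m|^2+\mathrm{KL}(q|q_\eta).$$

This proves $\hat q=q_\eta$, (4) and (5).

The Jacobian of $y\mapsto\hat m$ is $\Sigma(v^2I+(1-\lambda)\Sigma)^{-1}$, which is bounded when $\lambda<1$. By Gaussian integration by parts, $\mathbb ES_N$ is $\sigma/N$ times its expected trace. Jensen's inequality for the concave function $s\mapsto s/(v^2+(1-\lambda)s)$ gives (6). ∎

### A.2 Proof of Theorem 1

**Part (a).** Put $t=\sqrt{\beta/(\lambda r)}<1$, so that $\sigma/v^2=t\sqrt{rB}$. Applying DV to a fraction $t$ of the quadratic and KL terms gives

$$
J(\hat q)\ge J_0(\hat q)\ge(1-t)\Big[\frac{NB}2\mathbb E_{\hat q}\|d_\theta\|_N^2+\mathrm{KL}\Big]-t\Lambda_N(r).
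$$

Since $\mathbb EJ(\hat q)\le\mathcal C_N$, this bounds both $N\,\mathrm{ER}^{\rm tr}$ and $\mathbb E\,\mathrm{KL}$ by $C(\mathcal C_N+(\mathbb E\Lambda_N(r))_+)$.

A random variable $U\in[0,1]$ satisfies $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Apply this to $U=\min\{d_\theta(X)^2/\sigma^2,1\}$. DV and Jensen's inequality then give

$$\overline{\mathrm{ER}}\le2\,\mathrm{ER}^{\rm tr}+2\sigma^2\,\mathbb E\,\mathrm{KL}/N.$$

Finally, $\mathbb Ee^{\Lambda_N(1)}=1$, so $\mathbb E\Lambda_N(1)\le0$. The choice $r=1$ is allowed when $\lambda>\beta$.

**Part (b).** Let $q_1$ minimize $J_0$. By DV, $J_0(q_1)=-\Lambda_N(\beta/\lambda)$, so $\mathbb EJ_0(q_1)\le-cN$ for large $N$. Moreover,

$$
J_0(q)\ge\frac N{v^2}\Big(\frac\lambda4\|m_q-f^*\|_N^2-\frac{\sigma^2}\lambda\|\xi\|_N^2\Big),
$$

so $\mathbb E\|m_{q_1}-f^*\|_N^2\le C$. Also $\mathbb E\|m_\rho-f^*\|_N^2=o(1)$. Convexity of $J_0$ gives

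$$
\mathbb EJ\big(wq_1+(1-w)\rho\big)\le-cwN+Cw^2N+o(N).
$$

Fixing a small $w>0$, we conclude that

$$
\mathbb E\min\mathrm{rBER}(\lambda)\le\frac{\sigma^2}{2v^2}+\frac{\ln2\pi v^2}2-c. \tag{9}
$$

Let $\hat v$ be the fixed or learned value. Every term of (2) except the logarithm is nonnegative, and $\hat v$ lies in a compact interval. Hence

$$
\mathrm{ER}^{\rm tr}\le C,\qquad\mathbb E\,\mathrm{KL}\le CN. \tag{10}
$$

On the other hand,

$$
\min\mathrm{rBER}(\lambda)\ge\frac{\sigma^2\|\xi\|_N^2}{2\hat v^2}+\frac{\ln2\pi\hat v^2}2-\frac{\sigma S_N}{\hat v^2}.
$$

The function $s\mapsto\sigma^2/(2s^2)+\ln s$ is minimized at $s=\sigma$, and $\mathbb E\big|\|\xi\|_N^2-1\big|\to0$. Comparison with (9) therefore gives

$$
\liminf\mathbb E|S_N|>0. \tag{11}
$$

By Cauchy–Schwarz, $\mathrm{PER}^{\rm tr}\ge(\mathbb E|S_N|)^2$. For fixed $v$, the same comparison gives $\mathbb ES_N\ge c$, and (6) bounds $\mathrm{BER}^{\rm tr}$ below.

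Suppose that $\overline{\mathrm{ER}}\to0$ along a subsequence. Fix $\varepsilon>0$, put $A_\theta=\{x:|d_\theta(x)|>\varepsilon\}$, and let $\nu_N$ be the empirical distribution of the inputs. For every $s>0$, DV gives

$$
s\,\mathbb E\,\mathbb E_{\hat q}\nu_N(A_\theta)\le\mathbb E\,\mathrm{KL}/N+(e^s-1)\,\mathbb E\,\mathbb E_{\hat q}\nu(A_\theta)\le C+o(1).
$$

Since $s$ is arbitrary, $\mathbb E\,\mathbb E_{\hat q}\nu_N(A_\theta)\to0$. Also,

$$
|\langle\xi,d_\theta\rangle_N|\le\varepsilon\|\xi\|_N+\|d_\theta\|_N\Big(\frac1N\sum_i\xi_i^4\Big)^{1/4}\nu_N(A_\theta)^{1/4}.
$$

Hölder's inequality and (10) yield $\mathbb E|S_N|\le\varepsilon+o(1)$. For small $\varepsilon$, this contradicts (11). ∎

### A.3 Spectral estimates

For $T>0$, define

$$
R(T)=(I+TK/N)^{-1},\qquad\hat M_N(T)=\operatorname{tr}(I-R(T)),\qquad\hat L(T)=-\ln\det R(T)=\int_0^T\hat M_N(s)\frac{ds}s.
$$

We usually omit the subscript $N$. The function $\hat M$ is increasing and concave, with $\hat M(0)=0$.

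Put $g_j=T\mu_j/(1+T\mu_j)$, $M(T)=\sum_jg_j$ and $L(T)=\int_0^TM(s)\,ds/s$. Comparison with an integral gives $M(T)\le C\min\{T,T^{1/a}\}$ and

$$
M(T)\sim c_0T^{1/a},\qquad L(T)\sim aM(T)\qquad(T\to\infty), \tag{12}
$$

where $c_0>0$. For $u=\sum_ju_j\phi_j$, let $\|u\|_{\mathcal H}^2=\sum_ju_j^2/\mu_j$. The kernel ridge identity is

$$
w^\top R(T)w=N\min_u\big\{\|w-u\|_N^2+\|u\|_{\mathcal H}^2/T\big\}. \tag{13}
$$

**Lemma 2.** *Under Assumption 1, the following statements hold.*

1. *$M-CM^2/N\le\mathbb E\hat M_N\le\mathbb E\hat M_{N+1}\le M$ at every $T$.*
2. *$\operatorname{Var}\hat M(T)\le M(T)$, and $\operatorname{Var}\hat L(T)\le CM(T)$ for $T\ge1$.*
3. *For small $\varepsilon>0$, there is $c>0$ such that $\hat L(T)\ge cN\ln(T/(\varepsilon N^a))$ for all $T\ge\varepsilon N^a$. This holds in expectation for large $N$, and also with probability tending to one.*
4. *Suppose that Assumption 2 holds, and fix $a'<a$ and $s_1>0$. There are $T_0\ge1$ and $c>0$ such that, for large $N$ and $T_0\le T\le s_1N^a$,*
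$$\mathbb E\hat L(T)\ge a'\,\mathbb E\hat M(T),\qquad\mathbb E\hat M(T)\ge cM(T).$$

*Proof.* **1.** The nonzero eigenvalues of $K/N$ are those of the empirical second-moment operator of the features $(\sqrt{\mu_j}\phi_j)_j$. The map $A\mapsto\operatorname{tr}\,TA(I+TA)^{-1}$ is concave on positive trace-class operators. The operator for $N+1$ inputs is the average of its leave-one-out versions, and its mean is $\operatorname{diag}(\mu_j)$. Jensen's inequality gives the last two inequalities.

For the first, put $\zeta_j=\langle\xi,\phi_j\rangle_N$, so that $\mathbb E\zeta_j^2=1/N$. Let $u=\sum_jg_j\zeta_j\phi_j$. Summation by parts gives $\sum_jg_j\phi_j(x)^2\le CM$. Therefore

$$
N\mathbb E\langle\xi,u\rangle_N=M,\qquad N\mathbb E\|u\|_N^2\le\sum_jg_j^2+\frac{CM^2}N,\qquad\frac NT\mathbb E\|u\|_{\mathcal H}^2=\sum_jg_j(1-g_j).
$$

Substitution in (13) with $w=\xi$ gives $\mathbb E\operatorname{tr}R\le N-M+CM^2/N$.

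**2.** By block inversion, deleting row and column $i$ of $K$ decreases $\hat M$ by $1-(R^2)_{ii}/R_{ii}$. This number lies in $[0,1-R_{ii}]$, because $R_{ii}^2\le(R^2)_{ii}\le R_{ii}$. The squared decrements thus sum to at most $\hat M$. The Efron–Stein inequality gives $\operatorname{Var}\hat M\le M$. By Minkowski's inequality, for $T\ge1$,

$$
\sqrt{\operatorname{Var}\hat L(T)}\le\int_0^T\sqrt{M(s)}\,\frac{ds}s\le C\sqrt{M(T)}.
$$

**3.** By parts 1 and 2, $\hat M(\varepsilon N^a)$ has mean at least $2cN$ and variance $O(N)$. Now use the integral formula for $\hat L$ and the monotonicity of $\hat M$.

**4.** For $T\le\varepsilon N^a$, part 1 gives $\mathbb E\hat M\ge(1-C\varepsilon^{1/a})M$, and hence $\mathbb E\hat L\ge(1-C\varepsilon^{1/a})L$. By (12), both claims hold on $[T_0,\varepsilon N^a]$ for small $\varepsilon$ and large $T_0$. The second claim extends to $s_1N^a$ by monotonicity.

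By Assumption 2, the limit $\chi(s)=\lim_N\mathbb E\hat M_N(sN^a)/N$ exists, and it is positive by part 1. For $s'<s$, let $N'=\lceil(s/s')^{1/a}N\rceil$. Monotonicity in the sample size and in $T$ gives

$$\mathbb E\hat M_N(sN^a)\le\mathbb E\hat M_{N'}(s'N'^a).$$

Hence $\chi(s')\ge(s'/s)^{1/a}\chi(s)$. By Fatou's lemma,

$$
\liminf_N\frac{\mathbb E\hat L(sN^a)}N\ge\int_0^s\chi(s')\frac{ds'}{s'}\ge a\chi(s).
$$

Apply this on a sufficiently fine finite grid in $[\varepsilon,s_1]$. Between grid points, use the monotonicity of $\hat L$ and the bound $\hat M(\kappa T)\le\kappa\hat M(T)$ for $\kappa\ge1$. ∎

### A.4 Proof of Theorem 2

Let $\Lambda_\tau$ be (7) computed with the scale fixed at $\tau$, so that $e^{\Lambda_N(r)}=\int e^{\Lambda_\tau}\pi(d\tau)$. Put $T=BN\tau$ and $h=\sqrt B\,(f^*(X_i))_{i\le N}$. Gaussian integration gives $2\Lambda_\tau=Q(T)-\hat L(T)$, where

$$
\begin{aligned}
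Q(T)&=r|\xi|^2-(h+\sqrt r\,\xi)^\top R\,(h+\sqrt r\,\xi)\\
&=r\,\xi^\top(I-R)\xi+\big[-2\sqrt r\,\xi^\top Rh-h^\top Rh\big].
\end{aligned} \tag{14}
$$

The first line shows that $Q$ is nondecreasing and at most $r|\xi|^2$.

**Part (a): overfitting.** Take $r=\beta/\lambda>a$ and $T\in[\varepsilon N^a,2\varepsilon N^a]$. Since $f^*$ is an $L^2(\nu)$ limit of functions of finite $\mathcal H$-norm, (13) gives $\mathbb E\,h^\top Rh=o(N)$. By Lemma 2 and (12),

$$
2\mathbb E\Lambda_\tau\ge\big(r-a-C\varepsilon^{1/a}-o(1)\big)M(T)-o(N)\ge cN
$$

for small fixed $\varepsilon$. These scales have prior mass at least $N^{-C}$. Jensen's inequality therefore gives $\mathbb E\Lambda_N(r)\ge cN$ for large $N$. Theorem 1(b) applies, and (10) and (11) hold.

**Part (a): the norm of the predictor.** Apply (4) at the fixed or learned value $\hat v$. Its normalizing constant $Z$ satisfies

$$
-\ln Z=\frac{\lambda N}{2\hat v^2}\mathbb E_{\hat q}\|z-f_\theta\|_N^2+\mathrm{KL}=O_P(N)
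$$

by (10). Gaussian integration with $T=\lambda N\tau/\hat v^2$ gives

$$\hat q(d\tau)\le Z^{-1}e^{-\hat L(T)/2}\,\pi(d\tau).$$

By Lemma 2(3), with probability tending to one, this density is at most $e^{O_P(N)}(T/(\varepsilon N^a))^{-cN/2}$ for all $T\ge\varepsilon N^a$. Consequently $\mathbb E_{\hat q}\tau=O_P(N^{a-1})$.

The KL divergence from a standard Gaussian sequence is at least half the squared $\ell^2$ norm of the mean. Apply this conditionally on $\tau$, and then use Cauchy–Schwarz. We obtain

$$
\|\hat m\|_{\mathcal H}^2\le2\,\mathrm{KL}\cdot\mathbb E_{\hat q}\tau=O_P(N^a).
$$

**Part (a): the test error.** Let $n=\lceil AN\rceil$ with $A\ge1$, and let $f^*_{>n}$ be the tail of the expansion of $f^*$. With $\zeta_j=\langle\xi,\phi_j\rangle_N$,

$$
\begin{aligned}
|S_N|&\le\|\hat m-f^*\|\Big(\sum_{j\le n}\zeta_j^2\Big)^{1/2}+\|\hat m\|_{\mathcal H}\Big(\sum_{j>n}\mu_j\zeta_j^2\Big)^{1/2}+|\langle\xi,f^*_{>n}\rangle_N|\\
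&=\|\hat m-f^*\|\,O_P(A^{1/2})+O_P(A^{(1-a)/2})+O_P(N^{-1/2}).
\end{aligned}
$$

The implicit constants do not depend on $A$. Suppose that $\mathrm{PER}\to0$ along a subsequence. Letting $N\to\infty$ and then $A\to\infty$ shows that $S_N\to0$ in probability. By (10) and Hölder's inequality, $S_N$ is bounded in $L^{3/2}$. Thus $\mathbb E|S_N|\to0$, which contradicts (11).

**Part (b).** Choose $r>\beta/\lambda$, $\kappa>1$ and $a'$ with $r\kappa<a'<a$. By Theorem 1(a), it suffices to prove $\mathbb E\Lambda_N(r)\le C\ln N$. We use the bound

$$
\mathbb EU_+\le\frac{\operatorname{Var}U}{4\delta}\qquad\text{if }\ \mathbb EU\le-\delta<0, \tag{15}
$$

which follows from $(x-\delta)_+\le x^2/(4\delta)$.

Given the inputs, the bracket in (14) has mean $-h^\top Rh$ and variance at most $4r\,h^\top Rh$. Its expected positive part is therefore at most $r$.

By Lemma 2(3), we can choose $s_1$ with $\mathbb E\hat L(s_1N^a)\ge2rN$. Take $T_0$ from Lemma 2(4). We cover the range of $T$ by $O(\ln N)$ intervals of three kinds.

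- On $[0,T_0]$, we have $2\Lambda_\tau\le Q(T_0)$, and $\mathbb EQ(T_0)_+\le C$.
- On $[T,\kappa T]$ with $T_0\le T\le s_1N^a$, we have $2\Lambda_\tau\le Q(\kappa T)-\hat L(T)$. The variable $r\xi^\top(I-R(\kappa T))\xi-\hat L(T)$ has mean at most $(r\kappa-a')\mathbb E\hat M(T)\le-cM(T)$. Its variance is at most $CM(T)$, by Lemma 2(2) and $\operatorname{tr}(I-R)^2\le\hat M$.
- On $[s_1N^a,\infty)$, we have $2\Lambda_\tau\le r|\xi|^2-\hat L(s_1N^a)$. This variable has mean at most $-rN$ and variance $O(N)$.

By (15), the expected positive part of $\sup\Lambda_\tau$ over each interval is at most $C$. Since $\Lambda_N(r)\le\sup_\tau\Lambda_\tau$, summing over the intervals proves the claim.

For the rate, put $T=N\tau/v^2$. At a fixed scale, the right side of (1) equals

$$
\frac{L(T)}2+\frac N{2v^2}\sum_j\frac{\langle f^*,\phi_j\rangle^2}{1+T\mu_j}\le C\big(T^{1/a}+NT^{-2\alpha/a}\big).
$$

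Restrict to $\tau\in[s,2s]$ with $s=N^{a/(2\alpha+1)-1}\ge1$. This costs $O(\ln N)$ and gives $\mathcal C_N=O(N^{1/(2\alpha+1)})$. ∎

### A.5 Details for Remarks 2 and 3

**Brownian motion.** Here $\mu_j=(\pi(j-\frac12))^{-2}$ and $\phi_j(x)=\sqrt2\sin((j-\frac12)\pi x)$, so conditions 1 and 2 hold with $a=2$.

Order the inputs and let $\Delta_i$ be their spacings. The quadratic form of $(NK)^{-1}$ is $\sum_i(w_i-w_{i-1})^2/(N\Delta_i)$, with $w_0=0$. Up to a common factor tending to one, the $N\Delta_i$ are i.i.d. exponential variables.

Deleting every $\ell$-th summand is a perturbation of rank at most $N/\ell$. It changes the spectral distribution function by at most $1/\ell$. It leaves i.i.d. blocks apart from the two ends, so the law of large numbers applies. Letting $N\to\infty$ and then $\ell\to\infty$ proves Assumption 2.

**Optimized scale.** At a fixed $\tau$, minimizing over the mean and covariance of $q$ gives

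$$
2\min_qJ(q)=y^\top(v^2I+\tau K)^{-1}y-\beta|\xi|^2+\ln\det(I+\lambda\tau K/v^2).
$$

At $T=N\tau/v^2=\varepsilon N^a$, Lemma 2 bounds the expectation by

$$\big(a\lambda^{1/a}-\beta+C\varepsilon^{1/a}\big)M(T)+o(N).$$

If $\lambda<(\beta/a)^a$ and $\varepsilon$ is small, this is at most $-cN$. The joint minimizer satisfies $J\ge-N\sigma S_N/v^2$. Hence $\mathbb ES_N\ge c$ and $\mathrm{PER}^{\rm tr}\ge c^2$. ∎

### A.6 Proof of Theorem 3

Translate and rescale so that $f^*=0$, $\sigma=1$ and $v^2=1/\beta$.

**Step 1: constraints valid for every prior.** Put $\gamma=\mathbb ES_N$, $e=\mathrm{PER}^{\rm tr}$, $V=\mathrm{BER}^{\rm tr}$ and $k=\mathbb E\,\mathrm{KL}/N$. Cauchy–Schwarz and (6) give

$$
\gamma^2\le e,\qquad0\le\gamma<\frac1{1-\lambda},\qquad V\ge W(\gamma). \tag{16}
$$

Identity (5) with $q=\rho$ gives

$$
e+\lambda V+2k/\beta+(1-\lambda)\mathbb E\|\hat m-m_\rho\|_N^2\le2\gamma+o(1).
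$$

Since $\gamma\le\sqrt e$, all four quantities are bounded. Since $\|m_\rho\|_N\to0$, the last term on the left is $(1-\lambda)e+o(1)$.

Draw $f$ from $\hat q$. Then $Nk\ge I(\xi;f)$. The estimator $\gamma f/(e+V)$ of $\xi$ has mean squared error $1-\gamma^2/(e+V)$ per coordinate. The Gaussian rate–distortion bound therefore gives

$$k\ge-\tfrac12\ln\big(1-\gamma^2/(e+V)\big).$$

Thus every limit point $(\gamma,e,V)$ with $e>0$ satisfies (16) and

$$
H(\gamma,e,V):=2\gamma-(2-\lambda)e-\lambda V+\frac1\beta\ln\Big(1-\frac{\gamma^2}{e+V}\Big)\ge0. \tag{17}
$$

Suppose that $\beta\le\lambda$. The inequalities $\ln(1-x)\le-x$ and $2\gamma-\gamma^2/(\beta(e+V))\le\beta(e+V)$ give $H\le-2(1-\lambda)e<0$. Hence no such limit point exists, and $\mathcal P=0$.

Now let $\beta>\lambda$. In (8), the left side minus the right side is $(\lambda/\beta-1)\gamma+O(\gamma^2)$ near zero. It tends to infinity as $\gamma\uparrow1/(1-\lambda)$. So a root $\gamma_*$ exists. Put

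$$
V_*=W(\gamma_*),\qquad u=1-(1-\lambda)\gamma_*,\qquad x=\frac{\gamma_*^2}{V_*}=\beta\gamma_*u,\qquad t=\frac x{1+x},\qquad\omega=\frac{\beta u^2}{1+x}.
$$

**Step 2: the upper bound for $\lambda\le4/5$.** Dividing (8) by $\gamma_*u$ and rearranging gives

$$\lambda/\omega=\psi:=2-\frac{\ln(1+x)}x.$$

The bounds $x-x^2/2\le\ln(1+x)\le x-x^2/(2(1+x))$ give $1+t/2\le\psi\le1+x/2$. In particular, $\omega\le\lambda$. Since $W'(\gamma_*)=1/(\beta u^2)$,

$$
(\lambda-\omega)W'(\gamma_*)=\frac{\psi-1}{1+x}\le\frac t2 .
$$

Using $\lambda\le4/5$, we also have

$$
\frac{1-u}u=\frac{1-\lambda}\lambda\,t\psi\ge\frac{t(1+t/2)}4\ge\frac t{4-t}.
$$

Hence $(1-\lambda)\gamma_*=1-u\ge t/4$. It follows that

$$
\mu:=1-\lambda-\frac{(\lambda-\omega)W'(\gamma_*)}{2\gamma_*}\in[0,1-\lambda].
$$

The function $H$ is concave, because $\gamma^2/(e+V)$ is convex. It vanishes at $(\gamma_*,\gamma_*^2,V_*)$, where its gradient is

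$$\big(2(1-\lambda)\gamma_*,\ \ \omega-2+\lambda,\ \ \omega-\lambda\big).$$

Take any point satisfying (16) and (17), and let $\Delta\gamma,\Delta e,\Delta V$ be its differences from $(\gamma_*,\gamma_*^2,V_*)$. By (16) and the convexity of $W$ and of $\gamma^2$, we have $\Delta V\ge W'(\gamma_*)\Delta\gamma$ and $\Delta e\ge2\gamma_*\Delta\gamma$. Therefore

$$
\begin{aligned}
0\le H&\le2(1-\lambda)\gamma_*\Delta\gamma-(2-\lambda-\omega)\Delta e-(\lambda-\omega)\Delta V\\
&\le2\mu\gamma_*\Delta\gamma-(2-\lambda-\omega)\Delta e\\
&\le-(2-\lambda-\omega-\mu)\Delta e .
\end{aligned}
$$

Since $2-\lambda-\omega-\mu\ge1-\omega>0$, we obtain $e\le\gamma_*^2$. Every root of (8) gives a point satisfying (16) and (17), so the root is unique.

**Step 3: the lower bound for every $\lambda<1$.** Put $s=\gamma_*^2+V_*$. Let $p$ give mass $1/2$ to the origin and mass $1/2$ to the uniform distribution on the sphere $\|f\|_N^2=s$. Then $\mathcal C_N\le\ln2$.

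On the sphere, $g=\langle f,\xi/\|\xi\|_N\rangle_N$ has density proportional to $(1-g^2/s)^{(N-3)/2}$. Let $q_1$ be uniform on the cap $\{g\ge\gamma_*\}$. Its mean is $(\gamma_*+o(1))\xi/\|\xi\|_N$, and $\mathrm{KL}(q_1|p)/N\to\frac12\ln(1+x)$. By (8),

$$
\frac2{\beta N}J(q_1)\to\gamma_*^2+\lambda V_*-2\gamma_*+\frac{\ln(1+x)}\beta=-(1-\lambda)\gamma_*^2 \tag{18}
$$

in probability. For any $q$, completing the square and applying DV gives

$$
\frac2{\beta N}J(q)\ge(1-\lambda)\big(\|m_q-\gamma_*\xi\|_N^2-\gamma_*^2\|\xi\|_N^2\big)-\frac2{\beta N}\ln\mathbb E_pe^{\beta N(u\langle\xi,f\rangle_N-\lambda\|f\|_N^2/2)}.
$$

By Laplace's method, the subtracted term converges in probability to the positive part of

$$
\max_{g^2<s}\Big\{2ug-\lambda s+\frac1\beta\ln\Big(1-\frac{g^2}s\Big)\Big\}.
$$

The function in braces is concave. It is stationary at $g=\gamma_*$, because $u=\gamma_*/(\beta V_*)$. Its value there is zero by (8).

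Take $q=\hat q$ and use $J(\hat q)\le J(q_1)$ together with (18). We obtain $\|\hat m-\gamma_*\xi\|_N\to0$ in probability. Fatou's lemma gives $\liminf\mathrm{PER}^{\rm tr}\ge\gamma_*^2$. ∎
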